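\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\agg}{\vartheta}
\newcommand{\eps}{\epsilon}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\mad}{\operatorname{mad}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\Hor}{\textnormal{\textsc{Horizon}}}

\title{A Decidability Dichotomy for Fair Decision-making Over Time}
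\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a decision is repeated, its stakeholders can take turns, and one would like to know how many periods it takes to treat them equally. In the framework of Lodi, Sankaranarayanan and Wang, $O(1/\eps)$ periods bring unfairness within $\eps$ of its long-run optimum. We show that the exponent $1$ in this bound is the exact limit of what algorithms can decide. Consider any normalized, strictly monotone aggregation function built from the operations of that framework. If it is piecewise affine in the frequencies of the decisions, then attainability of perfect fairness is in NP. In every other case, and for every $\gamma\in[0,1)$, it is undecidable whether unfairness $\eps$ can be reached in $O(\eps^{-\gamma})$ periods. In particular, it is undecidable whether perfect fairness is ever reached, and the wait has no computable bound. This holds for an explicit list of decisions, utilities in $\{0,1,4\}$, and stakeholders who subtract half the mean absolute deviation from their average utility. The proof turns any polynomial system into an instance whose waiting time reveals the algebraic degree of the solutions. Undecidability then follows from the recent negative solution of Hilbert's tenth problem over number fields.
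\end{abstract}

\section{Introduction}

A decision that is made once usually favors somebody. An ambulance has to be parked at some base, and the streets near that base are served better than the others. If the base can be changed every day, the advantage can be passed around. The planner then wants to know whether some finite rota treats all streets equally well, and how long a nearly fair rota has to be.

\paragraph{Fairness over time with general aggregation}
The answers depend on how a stakeholder values a sequence of utilities. If everybody takes the average, then the existence of a perfectly fair rota is a linear program. \citet{LSW} argue that averaging is often the wrong model, because a street also cares about how reliable its service is. They allow aggregation functions composed of averages, minima, maxima, percentiles, threshold frequencies and the mean absolute deviation, and they relax the problem by allowing each decision an arbitrary real frequency.

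They draw two conclusions about the horizon. Perfect fairness is reached in finite time if and only if the relaxation has a \emph{rational} solution of value zero (their Theorem 4.1). Under a Lipschitz condition, $\lceil L/\eps\rceil$ periods come within $\eps$ of the value of the relaxation (their Theorem 4.4). This leaves open whether the first criterion can be tested, and whether one can recognize the instances that need far fewer than $1/\eps$ periods.

\paragraph{Contributions}
We settle both questions for every aggregation function in this class that is strictly monotone and assigns the value $c$ to the constant sequence $c$. Let $H(\eps)$ be the least number of periods in which unfairness at most $\eps$ can be achieved. Our main result, Theorem~\ref{thm:main}, has three parts.
\begin{enumerate}
\item Whether $H(\eps)=O(1/\eps)$ is always decidable.
\item If the aggregation function is piecewise affine in the frequencies, then each instance either is perfectly fair within exponentially many periods or has $H(\eps)=\Omega(1/\eps)$. Recognizing the first case is in NP.
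\item For every other aggregation function and every $\gamma\in[0,1)$, it is undecidable whether $H(\eps)=O(\eps^{-\gamma})$. This remains so if we are promised that unfairness can be made arbitrarily small.
\end{enumerate}
The case $\gamma=0$ is the attainability of perfect fairness. An arbitrarily small penalty on the mean absolute deviation is enough to turn that problem from a linear program into an undecidable one. The third statement also holds for standard penalties based on the Gini index and on the standard deviation.

The main technical result is Theorem~\ref{thm:transfer}. It converts a polynomial system into an instance in which real solutions of algebraic degree $d$ give $\eps$-fair schedules of length $O(\eps^{-(1-1/d)})$. Conversely, a schedule that is unusually fair for its length yields an exact solution of low degree. This converse lets us treat every $\gamma<1$. An exact encoding of equations would not suffice, since a schedule of length $T$ with unfairness much larger than $T^{-2}$ need not satisfy any quadratic equation exactly.

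All reductions are proved in full. To pass from them to undecidability, we use the recent theorems of \citet{BBQ,BBK}, stated as Theorem~\ref{thm:BB}.

\paragraph{Literature Review}
\citet{LOPS} introduce fairness over time with averaging and bound the number of periods needed for perfect fairness on structured feasible sets. \citet{Salem} study an online version. \citet{Igarashi} ask for which horizons repeated allocations of items can be fair and efficient, and \citet{Lim} prove NP-hardness for repeated matching with a given horizon. We know of no earlier undecidability result for these models. The closest result in spirit is due to \citet{Velner}, who shows that finite-memory synthesis in certain two-player mean-payoff games is equivalent to Hilbert's tenth problem over $\Q$. Our model has neither states nor an opponent.

Hilbert's tenth problem over $\Q$ was answered negatively by \citet{OpenAI}. \citet{BBQ,BBK} then gave Diophantine definitions of $\Z$ in $\Q$ and in number fields; see also \citet{PV}.

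Our proofs borrow several ideas. Multiplying points of a conic by means of crossed parallelograms goes back to the linkages of \citet{Kempe}; we need a version that is defined over $\Q$ and is stable under errors. Over the reals, \citet{MS} show that one curved constraint together with addition is already as hard as general polynomial feasibility. The vanishing of Hankel determinants at rational points near the moment curve is used by \citet{DS} and \citet{BaBu}. We combine its multivariate form with the flat extension argument of \citet{CF}. The use of $\sqrt2$ to exclude solutions at infinity adapts a device of R.~M.~Robinson \citep[see][]{Smorynski}.

\paragraph{Paper Organization}
Section~\ref{sec:setting} defines the problem. Section~\ref{sec:encoding} relates waiting times to algebraic degrees, and Section~\ref{sec:dichotomy} derives the dichotomy. Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendix.

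\section{Motivation \& Problem Setting}\label{sec:setting}

An \emph{instance} consists of a finite set $\calX$ of decisions and utility functions $u_1,\dots,u_n:\calX\to\Q$, given as a table. We regard all listed decisions as sufficiently efficient. For a finite set $S$, we write $\Delta(S)$ for the simplex of probability distributions on $S$, and $\delta_v$ for the point mass at $v$.

\subsection{Aggregation Functions}

\begin{definition}[Aggregation Function \citep{LSW}]
An aggregation function $\agg$ assigns a real number to each finite sequence of utilities, and does not change when the sequence is permuted or repeated.
\end{definition}

Such a function depends only on the empirical distribution $\mu$ of the sequence \citep[Theorem 3.2]{LSW}, and we write $\agg(\mu)$. The \emph{basic functions} of that paper are the following.
\begin{itemize}
\item The average $\avg(\mu)=\sum_v\mu(v)v$.
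\item The \emph{order statistics}: the minimum, the maximum, and the $\rho$-th percentile for rational $\rho\in(0,1)$. The percentile is the midpoint of the lower and upper $\rho$-quantiles.
\item The threshold frequency $\mu([h,\infty))$ for rational $h$.
\item The mean absolute deviation $\mad(\mu)=\sum_v\mu(v)\,|v-\avg(\mu)|$.
\end{itemize}

\begin{definition}[The Class $\calA$]
$\calA$ is the closure of the basic functions under rational linear combinations, maxima and minima.
\end{definition}

These are the operations of \citet[Lemma 2.3]{LSW}. We fix an expression for each $\agg\in\calA$, and use it to define $\agg(\mu)$ for irrational probabilities as well.

\begin{definition}[Mean, Polyhedral Function]
An aggregation function $\agg$ is a \emph{mean} if $\agg(\delta_c)=c$ for all $c$, and raising one term of a sequence strictly raises its value. It is \emph{polyhedral} if, for each finite $S\subset\Q$, there are finitely many affine functions on $\Delta(S)$ such that $\agg$ agrees with one of them at each rational point.
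\end{definition}

Every expression that does not use $\mad$ is polyhedral. The following mean is not.

\begin{example}\label{ex:star}
Let
\[
\agg^*(\mu):=\avg(\mu)-\tfrac12\mad(\mu)=\sum_v\mu(v)\min\{v,\avg(\mu)\}.
\]
The second formula shows that $\agg^*$ is a mean. Hence so is $\avg-\lambda\mad$ for $0<\lambda\le\frac12$.

Suppose that there are two ambulance bases. The first street has utility $2$ for both, while the second has utilities $4$ and $0$. If the first base is used on a fraction $t$ of the days, the aggregated utilities are $2$ and $4t^2$. The relaxation is perfectly fair at $t=1/\sqrt2$, but no finite rota is. The convergents of $1/\sqrt2$ give $\eps$-fair rotas of length $\Theta(\eps^{-1/2})$.
\end{example}

\subsection{The Waiting Time}

A schedule of length $T$ is described by its frequency vector $p\in\Delta(\calX)$, with $Tp$ integral. Let $p^i$ be the distribution of $u_i$ under $p$. As in \citet[Example 3.1]{LSW}, we measure unfairness by the range:
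\[
\phi(p):=\max_i\agg(p^i)-\min_i\agg(p^i),\qquad
\phi_T:=\min_{Tp\in\Z^{\calX}}\phi(p),\qquad
\widehat\phi:=\inf_T\phi_T .
\]

\begin{definition}[Waiting Time]
The waiting time of an instance is $H(\eps):=\min\{T:\phi_T\le\eps\}$, which may be infinite. For fixed $\agg$ and $\gamma\in[0,1]$, the problem $\Hor(\agg,\gamma)$ is to decide whether a given instance satisfies $H(\eps)=O(\eps^{-\gamma})$ as $\eps\to0$.
\end{definition}

Implied constants may always depend on the instance. There are finitely many schedules of each length, so $\Hor(\agg,0)$ asks whether some finite schedule is perfectly fair. That question does not depend on how unfairness is measured.

\section{The Algebraic Encoding}\label{sec:encoding}

The results of this section are not restricted to $\calA$. They need only one indifference set of $\agg$ that contains an arc of a conic and a two-point distribution.

\begin{definition}[Conic Aggregation Function]\label{def:conic}
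An aggregation function $\agg$ is \emph{conic} over a finite set $S\subset\Q$ if there are $y\in S$ with $\agg(\delta_y)=y$, and $\kappa>0$, such that the following hold.
\begin{enumerate}
\item[\textup{(C1)}] There are $a<b$ in $S$ and a rational $t_0\in(0,1)$ such that $\beta_t:=(1-t)\delta_a+t\delta_b$ satisfies $\agg(\beta_{t_0})=y$ and $|\agg(\beta_t)-y|\ge\kappa|t-t_0|$ for all rational $t\in[0,1]$.
\item[\textup{(C2)}] There are a square $U\subset\R^2$ with rational side centered at $0$, a rational affine map $\xi\mapsto\mu_\xi$ from $U$ to $\Delta(S)$, and a quadratic $Q\in\Q[\xi_1,\xi_2]$ defining a nondegenerate conic through $0$, such that
\[
\kappa|Q(\xi)|\le|\agg(\mu_\xi)-y|\le\kappa^{-1}|Q(\xi)|\qquad\text{for all rational }\xi\in U.
\]
\end{enumerate}
\end{definition}

\begin{example}\label{ex:conic}
Each type of conic arises from a familiar measure of variability. Write $p_v=\mu(v)$. In all three cases, $t_0=\frac12$ and $a,b$ are the extreme points of $S$.
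\begin{enumerate}
\item \textup{Mean absolute deviation.} Take $\agg^*$ with $S=\{0,1,4\}$ and $y=1$. Then $\agg^*(\beta_t)=4t^2$. Near $(p_1,p_4)=(\frac35,\frac14)$ we have $\agg^*-1=3-(1+p_4)(4-p_1-4p_4)$, which defines a hyperbola through that point.
\item \textup{Gini index.} Let $\agg(\mu)=\sum_{v,v'}p_vp_{v'}\min\{v,v'\}$, the average minus half the Gini mean difference. Take the same $S$ and $y$. Again $\agg(\beta_t)=4t^2$, and $\agg=1$ is the ellipse $(p_1+p_4)^2+3p_4^2=1$ through $(\frac37,\frac5{14})$.
\item \textup{Standard deviation.} Let $\agg=\avg-\frac12\operatorname{sd}$, with $S=\{-1,0,3\}$ and $y=0$. The function $\agg(\beta_t)$ is convex in $t$, with values $-1$ at $0$ and $0$ at $\frac12$. This gives \textup{(C1)}. If $m_1,m_2$ are the first two moments, then $\agg=(5m_1^2-m_2)/(4m_1+2\operatorname{sd})$ near $(p_{-1},p_3)=(\frac15,\frac13)$. The numerator defines a parabola through that point.
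\end{enumerate}
\end{example}

\subsection{From one conic to all monomials}

Stakeholders of type (C1) will impose linear equations on a schedule, and stakeholders of type (C2) will impose copies of $Q=0$. We first describe what such equations can compute.

\begin{definition}[Linkage]
A \emph{linkage} with $N$ parameters consists of a system $F(w)=0$ in unknowns $w\in\R^M$ and a map $\psi\in\Q(s_1,\dots,s_N)^M$, regular at $0$, such that:
\begin{enumerate}
\item each equation is either rational and linear, or is $Q(Aw)=0$ for a rational $2\times M$ matrix $A$;
\item $\psi(0)=0$ and $F\circ\psi=0$;
\item the differential $d\psi(0)$ is injective, with image $\ker dF(0)$.
\end{enumerate}
The linkage \emph{carries} a function $g(s)$ if $g=\lambda\circ\psi$ for a rational affine map $\lambda$.
\end{definition}

The third condition will ensure that approximate solutions are close to exact ones. We use multi-index notation $s^\alpha$, with total degree $|\alpha|$.

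\begin{lemma}\label{lem:linkage}
Fix $Q$ as in \textup{(C2)}. Given $N$ and $m$, one can compute a polynomial $\omega\in\Q[s]$ with $\omega(0)=1$ and a linkage with $N$ parameters that carries $s^\alpha/\omega(s)$ for all $|\alpha|\le m$.
\end{lemma}
The proof is in Appendix~\ref{app:linkage}.

\subsection{Waiting times and algebraic degrees}

The \emph{degree} of a point with algebraic coordinates is the degree over $\Q$ of the field that they generate. The next two lemmas pass between points of low degree and good rational approximations. Both rest on classical arguments, which we give in Appendices~\ref{app:dirichlet} and~\ref{app:moment}.

\begin{lemma}\label{lem:dirichlet}
Let $\Pi$ be a rational polytope and let $\pi\in\Pi$ have degree $d$. For every small $\eps>0$ there is a rational $\pi'\in\Pi$, within $\eps$ of $\pi$, whose coordinates have a common denominator of size $O(\eps^{-(1-1/d)})$.
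\end{lemma}

Let $P_j$ be the space of polynomials in $\Q[s_1,\dots,s_N]$ of degree at most $j$.

\begin{lemma}\label{lem:moment}
Let $f_1,\dots,f_k\in P_h$, and let $\Lambda:P_{2(h+r)}\to\Q$ be linear with $\Lambda(1)\ne0$. Suppose that the bilinear form $\Lambda(gg')$ on $P_{h+r}$ has rank at most $r$, and that $\Lambda(f_lg)=0$ for all $l$ and all $g\in P_{h+r}$. Then $f_1=\dots=f_k=0$ has a complex solution of degree at most $r$.
\end{lemma}

We can now state the encoding.

\begin{theorem}\label{thm:transfer}
Let $\agg$ be conic over $S$. Given a system $f_1=\dots=f_k=0$ of rational polynomial equations in $N$ unknowns, and integers $B,r\ge1$, one can compute an instance with utilities in $S$ that has the following properties.
\begin{enumerate}
\item If the system has a solution of degree $d$ in $[-B,B]^N$, then $H(\eps)=O(\eps^{-(1-1/d)})$.
\item If the system has no complex solution of degree at most $r$, then there is $c>0$ with $\phi_T> c\,T^{-1-1/r}$ for all $T$. Hence $H(\eps)=\Omega(\eps^{-(1-1/(r+1))})$.
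\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:transfer}.

\begin{remark}\label{rem:exponents}
For $d\ge2$, the equation $x^d=2$ with $B=2$ and $r=d-1$ gives an instance with $H(\eps)=\Theta(\eps^{-(1-1/d)})$. So no exponent below $1$ is valid for all instances with $\widehat\phi=0$.

On the other hand, under $\agg^*$ each such instance admits \emph{some} exponent below $1$. Indeed, $\phi$ is Lipschitz and semialgebraic over $\Q$. It therefore has a zero with algebraic coordinates, and Lemma~\ref{lem:dirichlet} applies.
\end{remark}

\section{The Dichotomy}\label{sec:dichotomy}

For a number field $K$, let $\mathrm{H10}(K)$ be the problem of deciding whether a polynomial with integer coefficients has a zero over $K$.

\begin{theorem}[\citealp{BBQ,BBK}]\label{thm:BB}
$\mathrm{H10}(K)$ is undecidable for every number field $K\subset\R$. For $K=\Q$, it is undecidable already for quartics in some fixed number of variables.
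\end{theorem}

The assertions for $\Q$ are in Corollary 1.2 of \citet{BBQ}. We use only fields generated by square roots of primes, and only $K=\Q$ when $\gamma<\frac12$.

\begin{theorem}\label{thm:undecidable}
Let $\agg$ be conic over $S$ and let $\gamma\in[0,1)$. Let $d=2^j$ satisfy $1-\frac1d\le\gamma<1-\frac1{2d}$, and let $K$ be generated by the square roots of the first $j$ odd primes. From a nonconstant integer polynomial $G$, one can compute an instance with utilities in $S$ such that
\[
H(\eps)=
\begin{cases}
O\big(\eps^{-(1-1/d)}\big)&\text{if $G$ has a zero over $K$,}\\
\Theta\big(\eps^{-(1-1/(2d))}\big)&\text{otherwise.}
\end{cases}
\]
Consequently, $\Hor(\agg,\gamma)$ is undecidable, even for instances with utilities in $S$ and $\widehat\phi=0$.
\end{theorem}
The proof is in Appendix~\ref{app:undecidable}.

It remains to show that no mean in $\calA$ lies between the polyhedral and the conic cases. For $\agg\in\calA$, let $\sigma(\mu)$ be the vector consisting of the average and of all basic functions other than $\mad$ that occur in its expression.

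\begin{lemma}\label{lem:alternative}
Let $\agg\in\calA$ be a mean. Exactly one of the following holds.
\begin{enumerate}
\item $\agg$ is polyhedral, and there is a finite set $\calL$ of rational linear forms such that
\begin{equation}\label{eq:select}
\agg(\mu)\in\{L(\sigma(\mu)):L\in\calL\}
\end{equation}
for every finite $S\subset\Q$ and every $\mu\in\Delta(S)$.
\item $\agg$ is not polyhedral, and it is conic over some finite set.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:alternative}. We come to the main result.

\begin{theorem}\label{thm:main}
Let $\agg\in\calA$ be a mean.
\begin{enumerate}
\item $\Hor(\agg,1)$ is decidable. Its answer is positive if and only if $\widehat\phi=0$.
\item If $\agg$ is polyhedral, then the problems $\Hor(\agg,\gamma)$ with $0\le\gamma<1$ coincide and belong to \textup{NP}. Every positive instance has a perfectly fair schedule whose length is at most exponential in a polynomial of the input size.
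\item If $\agg$ is not polyhedral, then $\Hor(\agg,\gamma)$ is undecidable for every $0\le\gamma<1$. This holds even for instances with $\widehat\phi=0$ whose utilities lie in a finite set depending only on $\agg$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. For the mean of Example~\ref{ex:star}, the conclusions take the following concrete form, proved in Appendix~\ref{app:star}.

\begin{corollary}\label{cor:star}
Let all stakeholders aggregate by $\agg^*=\avg-\frac12\mad$.
\begin{enumerate}
\item Attainability of perfect fairness is decidable in polynomial time for tables with two utility values. It is undecidable for tables with values in $\{0,1,4\}$.
\item Among the instances with $n$ stakeholders and utilities in $\{0,1,4\}$ that can be made perfectly fair, let $W(n)$ be the largest number of periods required. Then $W(n)$ is finite, but no computable function bounds it.
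\item With arbitrary rational utilities, attainability of perfect fairness is undecidable for some fixed number of stakeholders and some fixed number of decisions.
\end{enumerate}
\end{corollary}

In the ambulance model of \citet[Example 2.1]{LSW}, the utilities $0,1,4$ correspond to response times of $15$, $14$ and $11$ minutes. Each decision can be taken to be a base, so a single ambulance suffices for undecidability.

\section{Discussion}\label{sec:discussion}

The relaxation of \citet{LSW} determines whether $O(1/\eps)$ periods suffice. We have shown that, unless the mean is polyhedral, no algorithm can do the same for any smaller exponent. The boundary is not mixed-integer linear representability at a fixed horizon, since they give such a formulation for the mean absolute deviation. What matters is whether the function is piecewise affine in the \emph{frequencies}.

This has a consequence for modeling. Percentiles, minima and threshold frequencies can express a preference for reliable service while keeping the existence of a perfectly fair rota in NP. The deviation penalties of Example~\ref{ex:conic} express a similar preference, but a planner who uses them must fix a horizon or a tolerance to be sure of an answer.

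\paragraph{Limitations and future work}
Our hard instances are very large, and we have not tried to minimize the numbers of stakeholders and decisions in Corollary~\ref{cor:star}. Outside $\calA$ we give a sufficient condition for undecidability, not a classification. For $\gamma\ge\frac12$, our positive instances converge quickly but are never perfectly fair. We do not know whether, for every $\gamma<1$, it is undecidable to distinguish perfectly fair instances from those with $H(\eps)=\Omega(\eps^{-\gamma})$. By Theorem~\ref{thm:transfer}, this would follow if, for every $r$, no algorithm separated systems with a rational solution in a given box from systems with no solution of degree at most $r$.

\begin{thebibliography}{99}

\bibitem[Badziahin and Bugeaud(2019)]{BaBu}
D.~Badziahin and Y.~Bugeaud. On simultaneous rational approximation to a real number and its integral powers, II. arXiv:1906.05508, 2019.

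\bibitem[Bhargava and Burungale(2026a)]{BBQ}
M.~Bhargava and A.~Burungale. A Diophantine definition of $\Z$ in $\Q$. arXiv:2611.16130, 2026.

\bibitem[Bhargava and Burungale(2026b)]{BBK}
M.~Bhargava and A.~Burungale. Hilbert's tenth problem over number fields. arXiv:2612.08971, 2026.

\bibitem[Curto and Fialkow(1996)]{CF}
R.~E. Curto and L.~A. Fialkow. Solution of the truncated complex moment problem for flat data. \emph{Memoirs of the American Mathematical Society}, 119(568), 1996.

\bibitem[Davenport and Schmidt(1969)]{DS}
H.~Davenport and W.~M. Schmidt. Approximation to real numbers by algebraic integers. \emph{Acta Arithmetica}, 15:393--416, 1969.

\bibitem[Igarashi et~al.(2023)]{Igarashi}
A.~Igarashi, M.~Lackner, O.~Nardi, and A.~Novaro. Repeated fair allocation of indivisible items. arXiv:2304.01644, 2023.

\bibitem[Kempe(1876)]{Kempe}
A.~B. Kempe. On a general method of describing plane curves of the $n$th degree by linkwork. \emph{Proceedings of the London Mathematical Society}, 7:213--216, 1876.

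\bibitem[Lim et~al.(2025)]{Lim}
E.~Lim, T.~Y. Neoh, and N.~Teh. Fairness in repeated matching: A maximin perspective. arXiv:2510.04624, 2025.

\bibitem[Lodi et~al.(2021)]{LOPS}
A.~Lodi, P.~Olivier, G.~Pesant, and S.~Sankaranarayanan. Fairness over time in dynamic resource allocation with an application in healthcare. arXiv:2101.03716, 2021.

\bibitem[Lodi et~al.(2022)]{LSW}
A.~Lodi, S.~Sankaranarayanan, and G.~Wang. A framework for fair decision-making over time with time-invariant utilities. arXiv preprint, December 2022.

\bibitem[Miltzow and Schmiermann(2021)]{MS}
T.~Miltzow and R.~F. Schmiermann. On classifying continuous constraint satisfaction problems. In \emph{Proceedings of FOCS}, 2021.

\bibitem[OpenAI(2026)]{OpenAI}
OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math, 2026.

\bibitem[Pasten and Vidaux(2026)]{PV}
H.~Pasten and X.~Vidaux. On Hilbert's tenth problem for number fields. arXiv:2611.24748, 2026.

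\bibitem[Schrijver(1986)]{Schrijver}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Si~Salem et~al.(2022)]{Salem}
T.~Si~Salem, G.~Iosifidis, and G.~Neglia. Enabling long-term fairness in dynamic resource allocation. arXiv:2208.05898, 2022.

\bibitem[Smory\'nski(1991)]{Smorynski}
C.~Smory\'nski. \emph{Logical Number Theory I}. Springer, 1991.

\bibitem[Tarski(1951)]{Tarski}
A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem[Velner(2014)]{Velner}
Y.~Velner. Finite-memory strategy synthesis for robust multidimensional mean-payoff objectives. In \emph{Proceedings of CSL-LICS}, 2014.

\end{thebibliography}

\newpage
\appendix
\noindent{\LARGE\bf Appendix}

\section{Proofs in Section~\ref{sec:encoding}}

\subsection{Proof of Lemma~\ref{lem:linkage}}\label{app:linkage}

\begin{proof}
We enlarge linkages by the following rule. Append unknowns $w'$ and equations that are solved by $(\psi(s),\psi'(s))$, where $\psi'$ is rational over $\Q$ and regular at $0$. Translate the base point $(0,\psi'(0))$ to the origin. Suppose that the new equations then have the permitted form, and that their differential with respect to $w'$ is injective at the base point. Then the result is a linkage. Indeed, after subtracting a tangent vector of $(\psi,\psi')$, any vector in the new kernel has zero $w$-part, and hence is zero.

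\paragraph{Parabolas}
If the quadratic part of $Q$ has rank one, then in suitable rational linear coordinates $Q$ is a nonzero multiple of $\xi_2-\xi_1^2$. Start with $\psi(s)=s$ and no equations. If $g$ is carried, the rule lets us append $(g-g(0))^2$. Squares give products, so finitely many steps produce a linkage that carries all the required monomials. Take $\omega=1$.

\paragraph{Central conics}
Otherwise $Q(\xi)=q(\xi-\xi^\circ)-q(\xi^\circ)$, where $q$ is a nondegenerate quadratic form, $\xi^\circ$ is rational and $q(\xi^\circ)\ne0$. Express $\xi-\xi^\circ$ in a rational $q$-orthogonal basis whose first vector is $-\xi^\circ$. In these coordinates, $Q$ is a nonzero multiple of $x_1^2-Dx_2^2-1$ for a rational $D\ne0$, and $\xi=0$ becomes $(1,0)$.

Identify $(x_1,x_2)$ with $x=x_1+x_2\iota$ in the commutative algebra $\R[\iota]/(\iota^2-D)$. Put $\bar x=x_1-x_2\iota$ and $\Nm(x)=x\bar x$. The norm is multiplicative, and the elements of nonzero norm are invertible. Thus $\Nm(x)=\Nm(x^\circ)$ is a permitted equation whenever $x$ is a rational affine function of the unknowns whose base value $x^\circ$ has nonzero norm: it says that $x/x^\circ$ lies on the conic.

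Start with the unknowns $z_1,\dots,z_N$, the equations $\Nm(z_j)=1$, and the parametrization
\begin{equation}\label{eq:param}
z_j=\frac{1+s_j\iota}{1-s_j\iota}.
\end{equation}
This is a linkage, because $dz_j=2\iota\,ds_j$ at $0$.

\paragraph{Step 1: reflections}
Let $z,v$ be carried functions of norm $1$, let $c\in\Q\setminus\{0\}$, and put $\zeta=z/v$ and $e=z+cv$. Assume that at the base point
\begin{equation}\label{eq:generic}
\zeta\ne\pm1\qquad\text{and}\qquad\Nm(\zeta+c)\ne0.
\end{equation}
Append an unknown $z'$ with the equations $\Nm(z')=1$ and $\Nm(e-z')=c^2$. The linear map $x\mapsto\bar x\,e/\bar e$ preserves norms and fixes $e$. So these equations are solved by the image of $z$, namely
\[
z'=\bar z\,e/\bar e=v\,M_c(\zeta),\qquad\text{where } M_c(\zeta):=\frac{\zeta+c}{1+c\zeta}.
\]
Their differentials in $z'$ are independent if $z'$ and $e-z'$ are linearly independent over $\R$. These two vectors are the images of $z$ and $cv$, which are independent at the base point because $\Nm(\zeta)=1$ and $\zeta\ne\pm1$. The rule applies, and $vM_c(z/v)$ becomes carried.

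\paragraph{Step 2: the operation $v^2/z$}
Let $z,v$ be carried, of norm $1$, and equal to $1$ at the base point. Fix a rational element $g$ of norm $1$ whose first coordinate is none of $1,-1,-\frac54$. It exists by \eqref{eq:param}. Apply Step 1 to $(gz,v)$ with $c=\frac12$, obtaining $z'$, and then to $(z',v)$ with $c=-2$.

Condition \eqref{eq:generic} holds the first time by the choice of $g$. The second time, the base value of the ratio is $g'=(2g+1)/(g+2)$, and \eqref{eq:generic} follows from
\[
g'-1=\frac{g-1}{g+2},\qquad g'+1=\frac{3(g+1)}{g+2},\qquad g'-2=\frac{-3}{g+2}.
\]
Since $M_{-2}(M_{1/2}(\zeta))=1/\zeta$, the outcome is $v^2/(gz)$. Multiplication by $g$ is rational and linear, so $v^2/z$ is carried.

\paragraph{Step 3: products}
Let $z,v$ be as in Step 2. The constant $1$ and the conjugate $\bar v=1/v$ are carried. Applying Step 2 twice makes $\bar v^2$, and then $z^2/\bar v^2=z^2v^2$, carried.

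Temporarily add a parameter $s'$ and an unknown $x=(1+s'\iota)/(1-s'\iota)$ with the equation $\Nm(x)=1$. Use Step 2 to carry $x^2$, and then impose the linear equation $x^2=z^2v^2$. The differential of this equation does not vanish in the direction of $s'$. Hence the kernel, which had dimension $N+1$, now has dimension at most $N$.

Write $zv=x_1+x_2\iota$ and substitute $s'=x_2/(1+x_1)$. This is a rational function of $s$ that is regular and zero at $0$, and it gives $x=zv$. All equations are now solved by a parametrization in $s$ with injective differential. So we have a linkage with $N$ parameters that carries $zv$.

\paragraph{Conclusion}
By Step 3, any finite set of Laurent monomials in $z_1,\dots,z_N$ can be carried. From \eqref{eq:param},
\[
\frac1{1-Ds_j^2}=\frac{2+z_j+z_j^{-1}}4,\qquad
\frac{s_j}{1-Ds_j^2}=\frac{z_j-z_j^{-1}}{4\iota}.
\]
Put $\omega=\prod_j(1-Ds_j^2)^m$. For $|\alpha|\le m$, the function $s^\alpha/\omega$ is a product of these expressions. It is therefore a $\Q[\iota]$-linear combination of Laurent monomials, and is carried. Every step is explicit.
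\end{proof}

\subsection{Proof of Lemma~\ref{lem:dirichlet}}\label{app:dirichlet}

\begin{proof}
For $d=1$, take $\pi'=\pi$. Otherwise let $\theta_0=1,\theta_1,\dots,\theta_{d-1}$ be a basis of the field generated by $\pi$, and write $\pi=\sum_i\theta_i\pi_i$ with rational vectors $\pi_i$. By Dirichlet's theorem, for every integer $L\ge2$ there are integers $T=a_0\in[1,L^{d-1}]$ and $a_1,\dots,a_{d-1}$ with $|T\theta_i-a_i|\le1/L$.

The usual norm argument shows that $T$ cannot be much smaller than $L^{d-1}$. Let $(\theta_i^*)$ be the dual basis for the trace form, and put $x=\sum_ia_i\theta_i^*$. This element is nonzero and has bounded denominator, so its norm is bounded away from zero. For a complex embedding $\tau$ of the field, the sum $\sum_i\theta_i\tau(\theta_i^*)$ is $1$ if $\tau$ is the identity and $0$ otherwise. Hence $x=O(T)$, and its other $d-1$ conjugates are $O(1/L)$. It follows that $T=\Omega(L^{d-1})$.

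The point $\pi'=\sum_i(a_i/T)\pi_i$ has denominator $O(L^{d-1})$, and its distance from $\pi$ is $O(1/(TL))=O(L^{-d})$. Since the $\theta_i$ are linearly independent over $\Q$, every rational affine equation that holds at $\pi$ also holds at $\pi'$. The inequalities of $\Pi$ that are strict at $\pi$ hold at $\pi'$ for large $L$. Take $L$ to be a sufficiently large constant times $\eps^{-1/d}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

\begin{proof}
Let $r_j$ be the rank of the form $\langle g,g'\rangle=\Lambda(gg')$ on $P_j$. We have $1\le r_h\le\dots\le r_{h+r}\le r$, so $r_j=r_{j+1}$ for some $j$ with $h\le j<h+r$. Let $V$ be the quotient of $P_{j+1}$ by the radical of the form, and write $[g]$ for the class of $g$. The image of $P_j$ in $V$ has dimension at least $r_j=\dim V$. It is therefore all of $V$.

For each $i$, consider the symmetric form $\Lambda(s_igg')$ on $P_j$. It vanishes when $[g]=0$, because $s_ig'\in P_{j+1}$. So it descends to $V$, where it is represented by a self-adjoint operator $Z_i$. By construction, $Z_i[g]=[s_ig]$ for $g\in P_j$. These operators commute, since for $g,g'\in P_j$ the value
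\[
\langle Z_iZ_{i'}[g],[g']\rangle=\langle[s_{i'}g],[s_ig']\rangle=\Lambda(s_is_{i'}gg')
\]
is symmetric in $i$ and $i'$.

By induction on the degree, $g(Z)[1]=[g]$ for all $g\in P_{j+1}$. Thus evaluation at $[1]$ maps the commutative algebra $\Q[Z_1,\dots,Z_N]$ onto $V$. It is also injective, because an element that kills $[1]$ kills every $g(Z)[1]$. So this algebra has dimension between $1$ and $r$.

Finally, $[f_l]=0$ by hypothesis, and hence $f_l(Z)=0$. The quotient of the algebra by a maximal ideal is a number field of degree at most $r$, in which the images of $Z_1,\dots,Z_N$ solve the system.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

\begin{proof}
All norms are maximum norms. Let $h$ bound the degrees of the $f_l$, and apply Lemma~\ref{lem:linkage} with $m=2(h+r)$. Let $Q(A_jw)=0$, $j\in[J]$, be the nonlinear equations of the linkage. Let $\lambda_\alpha$ be rational affine functions with $\lambda_\alpha(\psi(s))=s^\alpha/\omega(s)$.

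\paragraph{Choice of scales}
There are positive rationals $\delta,C,\varrho$ with the following properties.
\begin{enumerate}
\item[(i)] If $\|w\|\le\delta$, then $A_jw\in U$ for all $j$.
\item[(ii)] If $\|w\|\le\delta$, then $\|w-\psi(s)\|\le C\|F(w)\|$ for some $s$ with $\|s\|\le1$ at which $\psi$ is regular and $\frac12\le\omega(s)\le2$.
\item[(iii)] If $\|s\|\le\varrho$, then $\psi$ is regular at $s$, $\omega(s)\ne0$ and $\|\psi(s)\|\le\delta$.
\end{enumerate}
Only (ii) needs an argument. Let $V$ be a complement of $\ker dF(0)$. The map $(s,v)\mapsto\psi(s)+v$ on $\R^N\times V$ is a diffeomorphism near $0$. Since $F(\psi(s))=0$ and $dF(0)$ is injective on $V$, we have $\|v\|\le C\|F(\psi(s)+v)\|$ near $0$, for some $C$.

Properties (i)--(iii) are first-order statements over the reals. Suitable constants can therefore be found by enumeration and the decision procedure of \citet{Tarski}.

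Replace each $f_l(x)$ by $f_l(Bs/\varrho)$, and write the result as $f_l(s)=\sum_\beta f_{l,\beta}s^\beta$. This preserves the degrees of solutions and turns the box into $\|s\|\le\varrho$. We will impose the affine equations
\begin{equation}\label{eq:ideal}
\sum_\beta f_{l,\beta}\,\lambda_{\alpha+\beta}(w)=0\qquad\text{for all } l\in[k],\ |\alpha|\le h+r .
\end{equation}

\paragraph{The instance}
Let $Y=\{-\delta,\delta\}^M\times S^J$. For $\pi\in\Delta(Y)$, let $w(\pi)$ be the expectation of the first component, and let $\pi^{(j)}$ be the distribution of the $j$-th coordinate in $S$. Note that $\|w(\pi)\|\le\delta$. Let $\Pi$ be the set of $\pi\in\Delta(Y)$ such that
\begin{itemize}
\item $w(\pi)$ satisfies \eqref{eq:ideal} and the linear equations of the linkage, and
\item $\pi^{(j)}=\mu_{A_jw(\pi)}$ for all $j\in[J]$.
\end{itemize}
These are finitely many rational affine equations in $\pi$. Since $\pi$ has total mass $1$, we can write them as $\sum_{\eta\in Y}\pi(\eta)g_\nu(\eta)=0$ with rational functions $g_\nu:Y\to\Q$. Scale them so that $0\le t_0+g_\nu\le1$. Choose a positive integer $R$ for which $Rt_0$ and all $Rg_\nu(\eta)$ are integers.

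The set of decisions is $\calX=Y\times[R]$. There are four kinds of stakeholders.
\begin{enumerate}
\item[(a)] One stakeholder has constant utility $y$.
\item[(b)] For each $j\in[J]$, one stakeholder receives the $j$-th coordinate in $S$.
\item[(c)] For each set $E\subset\calX$ that meets every fiber $\{\eta\}\times[R]$ in exactly $Rt_0$ points, one stakeholder receives $b$ on $E$ and $a$ elsewhere.
\item[(d)] For each $\nu$, one stakeholder receives $b$ at $(\eta,i)$ if $i\le R(t_0+g_\nu(\eta))$, and $a$ otherwise.
\end{enumerate}

Call $p\in\Delta(\calX)$ \emph{calibrated} if each stakeholder of kind (c) or (d) receives $b$ with probability $t_0$. We claim that $p$ is calibrated if and only if it is the product of some $\pi\in\Pi$ with the uniform distribution on $[R]$.

Such products are clearly calibrated. Conversely, take two points of one fiber. Since $1\le Rt_0\le R-1$, there are two sets in (c) that differ only by exchanging these points. A calibrated $p$ is therefore constant on fibers, and the stakeholders of kind (d) then force its marginal on $Y$ into $\Pi$. This proves the claim.

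At a rational calibrated point with marginal $\pi$, the stakeholders of kinds (a), (c) and (d) have aggregated utility $y$. Stakeholder $j$ of kind (b) has $\agg(\mu_{A_jw(\pi)})$.

\paragraph{Proof of part 1}
Let $s$ be a solution of degree $d$ with $\|s\|\le\varrho$, and put $w=\psi(s)$. Then $F(w)=0$. The left side of \eqref{eq:ideal} equals $s^\alpha f_l(s)/\omega(s)=0$.

Let $\pi$ be the product distribution on $Y$ whose first $M$ coordinates have means $w_1,\dots,w_M$ and whose other coordinates have distributions $\mu_{A_jw}$. It exists by (i) and (iii), belongs to $\Pi$, and has degree at most $d$. Let $\pi'$ be given by Lemma~\ref{lem:dirichlet}. Since $Q(A_jw)=0$, we have $Q(A_jw(\pi'))=O(\eps)$. By (C2), the calibrated point with marginal $\pi'$ has unfairness $O(\eps)$. Its denominator is $O(\eps^{-(1-1/d)})$, as required.

\paragraph{Proof of part 2}
Suppose that $Tp$ is integral and that $\eps:=\phi(p)\le cT^{-1-1/r}$. Here $c\in(0,1)$ is a sufficiently small constant, and the implied constants below depend on neither $T$ nor $c$. We construct a solution of degree at most $r$.

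Because of stakeholder (a), all aggregated utilities are within $\eps$ of $y$. If a stakeholder of kind (c) or (d) receives $b$ with probability $t$, then (C1) gives $|t-t_0|\le\eps/\kappa<1/(RT)$. Both numbers are multiples of $1/(RT)$, so $t=t_0$. Thus $p$ is calibrated.

Let $\pi$ be its marginal and $w=w(\pi)$. Then $w$ satisfies \eqref{eq:ideal} and the linear equations of the linkage exactly, and $|Q(A_jw)|\le\eps/\kappa$ by (C2). By (ii), $w=\psi(s)+O(\eps)$ for some $s$ with $\|s\|\le1$ and $\frac12\le\omega(s)\le2$.

Since $T\pi$ is integral, there is a positive integer $E_0$, depending only on the instance, such that all the numbers $q_\alpha:=E_0T\lambda_\alpha(w)$ are integers. They satisfy
\[
q_\alpha=\tau s^\alpha+O(T\eps),\qquad\text{where }\tau:=E_0T/\omega(s)\in[T/2,\,2E_0T].
\]
As $T\eps\le c$, we have $q_0\ne0$.

The integer matrix $(q_{\alpha+\beta})_{|\alpha|,|\beta|\le h+r}$ is the sum of a matrix of rank one with entries $O(T)$ and a matrix with entries $O(T\eps)$. Expand a minor of order $r+1$ by multilinearity in the columns. Every term that uses two columns of the first matrix vanishes. So the minor is
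\[
O\big(T(T\eps)^r\big)=O(c^r).
\]
It is an integer, and hence it is zero for small $c$. The matrix therefore has rank at most $r$.

Define $\Lambda(s^\alpha)=q_\alpha$. Equations \eqref{eq:ideal} say that $\Lambda(f_lg)=0$ for $g\in P_{h+r}$. Lemma~\ref{lem:moment} now gives a solution of degree at most $r$.

If there is no such solution, we conclude that $\phi_T>cT^{-1-1/r}$ for all $T$. Then $\phi_T\le\eps$ requires $T>(c/\eps)^{r/(r+1)}$.
\end{proof}

\section{Proofs in Section~\ref{sec:dichotomy}}

We use the following observation several times. Suppose that a continuous function agrees at each point with one of finitely many polynomials. On a connected set where any two of these polynomials are either identical or nowhere equal, it agrees with a single one. In particular, every nonempty open set contains a ball on which the function is a single polynomial.

\subsection{Proof of Theorem~\ref{thm:undecidable}}\label{app:undecidable}

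\begin{proof}
The field $K\subset\R$ has degree $d$ and does not contain $\sqrt2$. Write $K=\Q(\theta)$, and let $\chi$ be the minimal polynomial of $\theta$. Let $G^*(x_0,x_1,\dots,x_N)$ be the homogenization of $G$. Apply Theorem~\ref{thm:transfer}, with $r=2d-1$ and an integer $B\ge\max\{2,|\theta|\}$, to the system
\begin{equation}\label{eq:system}
\chi(z)=0,\qquad G^*(x_0,\dots,x_N)=0,\qquad v^2-2=x_0v'.
\end{equation}

Suppose that $G$ has a zero over $K$. Scaling it gives a zero of $G^*$ over $K$ in $[-1,1]^{N+1}$, with $x_0$ rational and positive. Choose a rational $v\in[1,2]$ with $|v^2-2|\le x_0$, and put $v'=(v^2-2)/x_0$ and $z=\theta$. This is a solution of degree $d$ in the box. Hence $H(\eps)=O(\eps^{-(1-1/d)})$.

Suppose that $G$ has no zero over $K$. The field generated by an algebraic solution of \eqref{eq:system} contains $\Q(z)\cong K$, so its degree is a multiple of $d$. If the degree were below $2d$, this field would be isomorphic to $K$. Then $v^2\ne2$, so $x_0\ne0$, and dividing by $x_0$ would give a zero of $G$ over $K$. Hence there is no solution of degree at most $r$, and $H(\eps)=\Omega(\eps^{-(1-1/(2d))})$. The matching upper bound comes from the solution $z=\theta$, $v=\sqrt2$, $x_0=\dots=x_N=v'=0$, which has degree $2d$.

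In both cases $\widehat\phi=0$. By the choice of $d$, we have $H(\eps)=O(\eps^{-\gamma})$ exactly when $G$ has a zero over $K$. Theorem~\ref{thm:BB} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:alternative}}\label{app:alternative}

\begin{proof}
Write $\agg=\Psi(\sigma,\mad)$. The function $\Psi$ is continuous, and at each point it equals one of finitely many rational linear forms $\ell_k(\sigma)+c_k\mad$. Let $\calL$ consist of
\begin{itemize}
\item the average,
\item the forms $\ell_k$ with $c_k=0$, and
\item the forms $(c_k\ell_{k'}-c_{k'}\ell_k)/(c_k-c_{k'})$ with $c_k\ne c_{k'}$.
\end{itemize}
On a fixed simplex $\Delta(S)$, the order statistics take finitely many values and the other coordinates of $\sigma$ are affine. So if \eqref{eq:select} always holds, then $\agg$ is polyhedral and we are in the first case.

Suppose instead that \eqref{eq:select} fails at $\mu$. Then $\mu$ is not a point mass, because $\agg(\mu)\ne\avg(\mu)$. Call $k$ \emph{active} if $\agg(\mu)=\ell_k(\sigma(\mu))+c_k\mad(\mu)$. By the definition of $\calL$, all active indices have the same coefficient $c_k=c$, and $c\ne0$. By continuity, whenever $(\sigma(\nu),\mad(\nu))$ is close enough to $(\sigma(\mu),\mad(\mu))$, we have
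\begin{equation}\label{eq:active}
\agg(\nu)=\ell_k(\sigma(\nu))+c\mad(\nu)\qquad\text{for some active }k.
\end{equation}

\paragraph{Removing ties}
Let $v_1<\dots<v_e$ be the support of $\mu$, and let $\eta>0$ be a small rational. Whenever $\mu(\{v_1,\dots,v_j\})$ equals a percentile level used in $\agg$, move mass $\eta$ from each of $v_j$ and $v_{j+1}$ to their midpoint. Also move mass $\eta$ from $v_e$ to $v_e+\eta$. Let $\mu'$ be the result and $S'$ its support.

Then $|S'|\ge3$, and no cumulative probability of $\mu'$ is a percentile level. The percentiles and the minimum are unchanged, and the other basic functions change by $O(\eta)$. So, on a neighborhood of $\mu'$ in $\Delta(S')$, equation \eqref{eq:active} holds and the order statistics are constant.

\paragraph{Finding a hyperbola}
Choose a ball $O$ in this neighborhood on which $\agg-c\mad$ is a single rational affine function and the set $S^-=\{v\in S':v<\avg(\nu)\}$ is constant. Put $P(\nu)=\nu(S^-)$. On $O$ we have $\mad(\nu)=2\sum_{v\in S^-}\nu(v)(\avg(\nu)-v)$, and therefore
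\[
\agg=2c\,P\cdot\avg+\text{a rational affine function}.
\]
At the vertices of $\Delta(S')$, the function $P$ takes exactly two values and $\avg$ takes at least three. So $1$, $P$ and $\avg$ are linearly independent. Choose a rational affine plane that meets $O$ and on which $(P,\avg)$ are coordinates. On its intersection with $O$,
\[
\agg=2c\,(P-c')(\avg-c'')+y_0
\]
with rational $c',c'',y_0$. In particular, $\agg$ is not polyhedral.

Fix a rational value $P\ne c'$ attained in this intersection, and let $\avg$ vary. Then $\agg$ is a nonconstant rational affine function of $\avg$, so its values cover an open interval $I$. Shrink $I$ so that it contains neither $y_0$ nor any threshold used in $\agg$. For every rational $y\in I$, the equation $\agg=y$ defines a nondegenerate hyperbola with a rational point in $O$. Centering the coordinates at that point gives (C2) at the level $y$.

\paragraph{Choosing the level}
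Consider $\Theta(a,b,t)=\agg((1-t)\delta_a+t\delta_b)$ for $a<b$ in $I$, with $t$ in an open subinterval of $(0,1)$ on which $1-t$ avoids the percentile levels. Here every basic function in the expression is a rational polynomial in $(a,b,t)$. So $\Theta$ is a rational polynomial on some ball.

Since $\agg$ is a mean, $\Theta(a,b,\cdot)$ is strictly increasing on $\Q\cap[0,1]$. The ball therefore contains a rational point $(a,b,t_0)$ at which $\partial\Theta/\partial t>0$. The number $y=\Theta(a,b,t_0)$ is rational and lies between $a$ and $b$, hence in $I$. The positive derivative gives the inequality in (C1) near $t_0$. Monotonicity extends it, with a smaller $\kappa$, to all rational $t\in[0,1]$. Thus $\agg$ is conic over $S'\cup\{a,b,y\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Part 3 follows from Lemma~\ref{lem:alternative} and Theorem~\ref{thm:undecidable}.

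For the other parts, fix an instance. Partition $\Delta(\calX)$ into \emph{cells} by prescribing the sign of each $p(x)$ and of each difference $p(\{x:u_i(x)\le v\})-\rho$. Here $i\in[n]$, $v\in u_i(\calX)$, and $\rho$ is a percentile level used in $\agg$. Each cell is a relatively open rational polyhedron on which all order statistics are constant. So on a cell, each $\agg(p^i)$ is the restriction of a Lipschitz function on $\Delta(\calX)$, and the same holds for $\phi$.

\paragraph{Part 1}
If $H(\eps)=O(1/\eps)$, then $\widehat\phi=0$. Conversely, let $\widehat\phi=0$. Then for some cell $\Gamma$, the Lipschitz extension of $\phi|_\Gamma$ vanishes at a point $p^*$ of the closure of $\Gamma$.

Fix a rational $p^\circ\in\Gamma$. By convexity, $\Gamma$ contains a relative ball of radius $\Omega(\eta)$ around $(1-\eta)p^*+\eta p^\circ$, for $0<\eta\le1$. Consider the points $p^\circ+z/T$, where $z$ is an integer vector parallel to $\Gamma$. They come within $O(1/T)$ of every point of the affine hull of $\Gamma$. If $\eta$ is a large constant times $1/T$, one of them lies in this ball. It has denominator $O(T)$ and unfairness $O(1/T)$. Hence $H(\eps)=O(1/\eps)$.

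Rational points are dense in every cell, so $\widehat\phi$ is the infimum of $\phi$ over all real $p$. The condition $\widehat\phi=0$ is thus a first-order sentence over the reals, and is decidable \citep{Tarski}.

\paragraph{Part 2}
By \eqref{eq:select}, there is a positive integer $E_0$, depending on the instance, such that $E_0T\agg(p^i)\in\Z$ whenever $Tp$ is integral. So either some $\phi_T$ is zero, or $\phi_T\ge1/(E_0T)$ for all $T$. In the second case $H(\eps)\ge1/(E_0\eps)$. Hence each problem with $\gamma<1$ asks whether perfect fairness is attainable.

Let $p^*$ be perfectly fair, and let $\Gamma$ be its cell. On $\Gamma$, the functions $p\mapsto L(\sigma(p^i))$, for $L\in\calL$ and $i\in[n]$, are affine. Let $\Gamma'\subseteq\Gamma$ be the convex set on which all their pairwise differences have the same signs as at $p^*$. By \eqref{eq:select} and the observation at the start of this appendix, each $\agg(p^i)$ agrees on $\Gamma'$ with a single one of these affine functions. The $n$ functions so obtained are equal at $p^*$, and hence throughout $\Gamma'$. So every point of $\Gamma'$ is perfectly fair.

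The nonempty set $\Gamma'$ is defined by polynomially many linear equations and strict inequalities, with coefficients of polynomial size. It therefore contains a rational point of polynomial size \citep[Chapter 10]{Schrijver}. This point is a certificate that can be checked in polynomial time, and its common denominator is the required length.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:star}}\label{app:star}

\begin{proof}
If the table has two values, then strict monotonicity shows that a schedule is perfectly fair exactly when all stakeholders receive the higher value equally often. This is a rational linear feasibility problem. Undecidability for $\{0,1,4\}$ follows from Example~\ref{ex:conic} and Theorem~\ref{thm:undecidable} with $\gamma=0$.

Up to duplicated decisions, an instance with $n$ stakeholders and these utilities is a subset of $\{0,1,4\}^n$. Hence $W(n)$ is finite. A computable bound on $W$ would decide perfect fairness by exhaustive search, which proves part 2.

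For part 3, we change the construction in Appendix~\ref{app:transfer}. Recall that $y=1$ and $t_0=\frac12$. Take $R=2$ and scale the equations so that $|g_\nu|\le1$. Let stakeholder $\nu$ of kind (d) receive $0$ at $(\eta,1)$ and $4+g_\nu(\eta)$ at $(\eta,2)$.

In a perfectly fair schedule, kinds (a) and (c) still force $p$ to be constant on fibers. For such a $p$, with marginal $\pi$, put $\bar g=\sum_\eta\pi(\eta)g_\nu(\eta)$. Stakeholder $\nu$ has average utility $2+\bar g/2\in(0,3)$, and its nonzero utilities are at least $3$. Its aggregated utility is therefore $1+\bar g/4$, which equals $y$ exactly when $\bar g=0$. So the perfectly fair schedules have the same marginals $\pi$ as before.

The numbers of decisions and stakeholders now depend only on $N$, $k$, $h$ and $r$. Apply this construction to \eqref{eq:system} with $K=\Q$, where $G$ ranges over the quartics in a fixed number of variables from Theorem~\ref{thm:BB}.
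\end{proof}

\end{document}
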